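# A Note on Polynomial Time Equivariant Regression with Maximal Breakdown at Almost Every Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a regression, scale and affine equivariant estimator that is computed from rational data in polynomially many bit operations, the dimension $p$ being part of the input. It has the largest breakdown possible for an equivariant estimator whenever the design is in general position and no $[(n+p+1)/2]$ of the $n$ observations lie exactly on one regression plane. At the Gaussian model it equals least squares with probability at least $1-2^{-n}$. Its bias under contamination is finite but enormous. Neither an exponential bound on the bias nor the inclusion of exactly fitted samples is possible unless the exact fit problem can be solved in polynomial time.

## 1. Introduction

Consider $n>p$ observations from the linear model

$$y_i=\boldsymbol x_i^T\boldsymbol\beta+e_i,\qquad i=1,\dots,n,$$

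with $\boldsymbol\beta\in\Re^p$. Write $D_n=(X,\boldsymbol y)$ for the sample. Let $\mathcal D_{n,m}$ consist of the samples obtained by replacing at most $m$ observations of $D_n$ with arbitrary points of $\Re^{p+1}$. Following Donoho and Huber (1983), an estimator $\boldsymbol b$ has breakdown $\epsilon^*=m/n$ at $D_n$ if $m$ is the least integer for which

$$\sup_{D'\in\mathcal D_{n,m}}\|\boldsymbol b(D')-\boldsymbol b(D_n)\| \tag{1.1}$$

is infinite. We call $\boldsymbol b$ *equivariant* if, whenever $X$ has rank $p$,

$$\boldsymbol b(XA,\lambda\boldsymbol y+X\boldsymbol v)=A^{-1}\big(\lambda\boldsymbol b(X,\boldsymbol y)+\boldsymbol v\big) \tag{1.2}$$

for all non-singular $A$, all $\lambda\ne0$ and all $\boldsymbol v$. Varying $A$, $\lambda$ or $\boldsymbol v$ alone gives affine, scale or regression equivariance.

Oldford (1983) showed that high breakdown can be had cheaply. For designs in general position, least squares on the observations with responses near the median has $\epsilon^*\ge(n-[n/2]-p)/n$, where $[a]$ is the integer part of $a$. That estimator is not regression equivariant. Its guarantee also falls short of the value $([(n-p)/2]+1)/n$ reached by least trimmed squares [Rousseeuw (1984), Rousseeuw and Leroy (1987)].

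Later work has kept either equivariance or speed. Equivariant estimators can combine high breakdown with high efficiency [Yohai (1987), Gervini and Yohai (2002)]. However, the exact algorithms for high breakdown fits take time exponential in $p$ [Erickson et al. (2006), Meng et al. (2026)], and several such fits are NP-hard to compute [Bernholt (2006)]. The fast estimator of Olive and Hawkins (2011) has high breakdown and is asymptotically least squares, but it too lacks regression equivariance. Polynomial time methods such as that of Bakshi and Prasad (2021) give guarantees under distributional assumptions. Hardt and Moitra (2013) discuss the general conflict between robustness and computation. We know of no equivariant estimator that has been shown to run in polynomial time, with $p$ unrestricted, and to have breakdown bounded away from zero.

This note gives one. Its running time is polynomial in the bit length of rational data, and at the Gaussian model it is least squares with probability at least $1-2^{-n}$. For designs in general position its breakdown is the largest possible, provided no $[(n+p+1)/2]$ observations are fitted exactly (Theorem 1). Section 3 examines this proviso. Removing it would give a polynomial time algorithm for the exact fit problem (Theorem 2). It can be removed if the time bound need only hold with high probability for random responses recorded to high precision (Theorem 3). It can also be removed if scale or regression equivariance is given up (Theorem 4).

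Like Oldford's, our construction depends on the fact that (1.1) need only be finite. We attach to each sample an integer, its height, which the transformations in (1.2) leave unchanged. Only finitely many contaminated versions of a sample have small height, so least squares does no unbounded harm on them. A sample of large height takes so many bits to write down that exhaustive search is polynomial in its length. The second step is the familiar padding argument of complexity theory. The resulting estimator gives no protection against outliers of realistic size.

## 2. The Estimator

We use the following notation:

(i) $X_I$ and $\boldsymbol y_I$ consist of the rows indexed by $I\subset\{1,\dots,n\}$, and $Z=[X,\boldsymbol y]$.

(ii) $S(I)=\min_{\boldsymbol b}\|\boldsymbol y_I-X_I\boldsymbol b\|^2$, and $\boldsymbol b_I$ is the minimizer when $X_I$ has rank $p$. For the whole sample we write $S$ and $\boldsymbol b_{LS}$.

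(iii) $h=[(n+p+1)/2]$, so that $p<h\le n$, and $Q=\min\{S(I):|I|=h\}$ is the least trimmed squares criterion.

(iv) $\nu$ is the largest number of the $\boldsymbol x_i$ that lie in a proper linear subspace of $\Re^p$, and $m^*=[(n-\nu+1)/2]$.

(v) $P_X$ and $P_Z$ are the orthogonal projections onto the column spaces of $X$ and $Z$. The *height* $d(D_n)$ is the least positive integer $d$ for which $dP_X$ and $dP_Z$ are integer matrices. It is infinite if there is none.

(vi) A *relation on $I$* is a vector $\boldsymbol a\in\Re^n$ that vanishes outside $I$ and satisfies $X^T\boldsymbol a=\boldsymbol 0$.

(vii) $c=2^{4^n}$ and $H=2^{2^n}$.

All our estimators are set to zero when $X$ has rank less than $p$. Suppose that it has rank $p$. Let $\mathcal I$ be the family of sets of greatest cardinality among those with $S(I)\le cQ$. Each $I\in\mathcal I$ has at least $h$ elements. Also $X_I$ has rank $p$, since otherwise a further observation could be added without changing $S(I)$. Define

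$$\boldsymbol b^*=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\boldsymbol b_I. \tag{2.1}$$

Apart from ties, this is weighted least squares with weights 0 and 1, and it equals $\boldsymbol b_{LS}$ if $S\le cQ$. Our estimator is

$$\tilde{\boldsymbol b}(D_n)=\begin{cases}\boldsymbol b_{LS}(D_n)&\text{if } d(D_n)\le H,\\ \boldsymbol b^*(D_n)&\text{otherwise.}\end{cases} \tag{2.2}$$

The assumptions concern only the uncontaminated sample:

A1. No $p+1$ of the $\boldsymbol x_i$ lie in a proper linear subspace. Thus $\nu$ is $p-1$ or $p$.

A2. There is no set $I$ of $h$ observations such that $S(I)=0$ and the column space of $X_I$ is spanned by rational vectors.

A1 follows from Oldford's general position assumption. A2 holds whenever $Q>0$, and so for every design and almost every $\boldsymbol y$. Since $h>p$ and there are only countably many rational subspaces, it also holds for almost every design and every $\boldsymbol y$.

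The estimators are defined for all real data, but running times refer to rational data written in binary. With $N$ the total length of the input, *polynomial time* means $N^{O(1)}$ bit operations, the implied constants not depending on $n$ or $p$. Ranks, projections and least squares fits are computable in polynomial time [Schrijver (1986, Chapter 3)]. Enumeration of subsets therefore computes $\boldsymbol b^*$ in time $2^{O(n)}N^{O(1)}$.

We note that $S(I)=0$ if and only if $\boldsymbol a^T\boldsymbol y=0$ for every relation on $I$. Moreover, for every non-zero relation on $I$, the Cauchy–Schwarz inequality gives

$$S(I)\ge(\boldsymbol a^T\boldsymbol y)^2/\|\boldsymbol a\|^2. \tag{2.3}$$

Two lemmas are needed. The first is standard.

**Lemma 1**: Let integer vectors of norm at most $U$, where $U\ge1$, span a space of dimension at most $r$. Then their linear dependencies are spanned by integer vectors with entries at most $U^r$ in absolute value.

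**Proof**: Choose a basis of $r'\le r$ of the vectors, and $r'$ coordinates on which this basis is non-singular. For each remaining vector, Cramer's rule gives a dependency between it and the basis whose coefficients are, up to sign, minors of order $r'$. Hadamard's inequality bounds these by $U^{r'}$. These dependencies span all the others. ∎

The second lemma concerns $\boldsymbol b^*$. It is in the spirit of reweighted least squares [Rousseeuw and Leroy (1987)] and of the switch between fits used by Olive and Hawkins (2011). The upper bound in (b) is known [Rousseeuw (1984), Müller (1995)].

**Lemma 2**: The estimator $\boldsymbol b^*$ is equivariant and has the following properties.

(a) Given A1 and $m<m^*$, it is bounded on $\mathcal D_{n,m}$. If in addition $\boldsymbol y=X\boldsymbol\beta$, it equals $\boldsymbol\beta$ throughout $\mathcal D_{n,m}$.

(b) Given A1, its breakdown is $m^*/n$, and no regression equivariant estimator has larger breakdown.

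(c) If $X$ has rank $p$ and the errors are independent $N(0,\sigma^2)$ with $\sigma>0$, then $\boldsymbol b^*=\boldsymbol b_{LS}$ with probability at least $1-2^{-n}$.

**Proof**: The transformation in (1.2) multiplies every $S(I)$ by $\lambda^2$, so it leaves $\mathcal I$ unchanged. Each $\boldsymbol b_I$ is equivariant, and hence so is $\boldsymbol b^*$.

(a) Let $\kappa>0$ be the least singular value among the matrices $X_K$ with $|K|=\nu+1$. For any such $K$ and any $\boldsymbol b$,

$$\|\boldsymbol b\|\le\big(\|\boldsymbol y\|+\|\boldsymbol y_K-X_K\boldsymbol b\|\big)/\kappa. \tag{2.4}$$

If $\nu=p-1$, then $m<m^*$ means $m\le n-h$, and $2h-n\ge p$. If $\nu=p$, it means $m\le h-p-1$, and $h-p-1\le n-h$. In both cases

$$n-m\ge h\qquad\text{and}\qquad h-m\ge\nu+1. \tag{2.5}$$

Let $D'\in\mathcal D_{n,m}$. It retains $h$ original observations, so its design has rank $p$ and $Q(D')\le\|\boldsymbol y\|^2$. Every $I\in\mathcal I(D')$ contains $\nu+1$ original observations. On these, the residuals from $\boldsymbol b_I$ have norm at most $\sqrt c\,\|\boldsymbol y\|$. By (2.4),

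$$\|\boldsymbol b^*(D')\|\le(1+\sqrt c\,)\|\boldsymbol y\|/\kappa. \tag{2.6}$$

If $\boldsymbol y=X\boldsymbol\beta$, then $Q(D')=0$. Each $\boldsymbol b_I$ then fits $\nu+1$ original observations exactly, and so equals $\boldsymbol\beta$.

(b) Take $\boldsymbol v\ne\boldsymbol0$ orthogonal to $\nu$ of the $\boldsymbol x_i$, and split the other indices into two sets of size at most $m^*$. Form one sample by adding $t\boldsymbol x_i^T\boldsymbol v$ to the responses in the first set. Form another by subtracting it from the responses in the second. Both samples lie in $\mathcal D_{n,m^*}$, and their response vectors differ by $tX\boldsymbol v$. Regression equivariant estimates therefore differ by $t\boldsymbol v$, which is unbounded. Together with (a), this proves (b).

(c) Write the error vector as $\sigma\boldsymbol\xi$. For each $I$ of size $h$, fix a relation $\boldsymbol a_I$ on $I$ of unit norm. Then $S\le\sigma^2\|\boldsymbol\xi\|^2$, and $S(I)\ge\sigma^2(\boldsymbol a_I^T\boldsymbol\xi)^2$ by (2.3). So $S>cQ$ requires that $\|\boldsymbol\xi\|^2>c^{1/3}$, or that $|\boldsymbol a_I^T\boldsymbol\xi|<c^{-1/3}$ for some $I$. By Markov's inequality and the bound on the normal density, this has probability at most $(n+2^n)c^{-1/3}$. As $n\ge2$, this is at most $2^{-n}$. ∎

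We come to the main result.

**Theorem 1**:

(a) The estimator $\tilde{\boldsymbol b}$ is equivariant, and a deterministic algorithm computes it in polynomial time on every rational sample.

(b) Given A1 and A2, its breakdown is

$$\epsilon^*=\frac1n\left[\frac{n-\nu+1}2\right], \tag{2.7}$$

the largest possible for a regression equivariant estimator.

(c) It equals $\boldsymbol b^*$ at every sample with $Q>0$. Under the conditions of Lemma 2(c), it equals $\boldsymbol b_{LS}$ with probability at least $1-2^{-n}$.

**Proof**: (a) The transformation in (1.2) preserves the column spaces of $X$ and $Z$, and hence the height. Both branches of (2.2) are equivariant, so $\tilde{\boldsymbol b}$ is.

For rational data, $P_X$, $P_Z$ and their least common denominator $d$ are found in polynomial time. In particular $\log_2d\le N^\gamma$ for an absolute constant $\gamma$. We decide whether $d\le H$ by comparing $\lceil\log_2d\rceil$ with $2^n$. If $d\le H$, one least squares fit finishes the computation. Otherwise $2^n<N^\gamma$, and the time $2^{O(n)}N^{O(1)}$ needed for $\boldsymbol b^*$ is $N^{O(1)}$.

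(b) By Lemma 2(b), it suffices to show that $\tilde{\boldsymbol b}$ is bounded on $\mathcal D_{n,m}$ for $m<m^*$. On samples of height greater than $H$, (2.6) applies. We show that $\mathcal D_{n,m}$ contains only finitely many other samples.

Let $D'=(X',\boldsymbol y')\in\mathcal D_{n,m}$ have height at most $H$, and put $Z'=[X',\boldsymbol y']$. By (2.5) there is a set $I$ of $h$ observations that have not been replaced. The column space of $X'$ is spanned by the columns of the rational matrix $P_{X'}$. Restricting these columns to $I$ shows that the column space of $X_I$ is spanned by rational vectors. By A2, $S(I)>0$. Since $X_I$ has rank $p$, the matrix $Z_I$ has rank $p+1$.

Restriction to the coordinates in $I$ thus maps the column space of $Z'$, which has dimension at most $p+1$, onto a space of dimension $p+1$. It is therefore one-to-one. Each column of $Z'$ is the unique vector in the range of $P_{Z'}$ that agrees on $I$ with the corresponding column of $Z$. So the pair $(I,P_{Z'})$ determines $D'$. The entries of $P_{Z'}$ lie in $[-1,1]$ and have a common denominator at most $H$. There are only finitely many such pairs, and (b) follows.

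(c) Suppose that $X$ has rank $p$, that $d=d(D_n)\le H$ and that $Q>0$. We must show that $S\le cQ$. Choose $I$ of size $h$ with $S(I)=Q$. The relations on $I$ are the dependencies among the rows of $dP_X$ indexed by $I$. These rows are integer vectors of norm at most $d$, spanning at most $p$ dimensions. Since $S(I)>0$, Lemma 1 gives an integer relation $\boldsymbol a$ on $I$ with $\boldsymbol a^T\boldsymbol y\ne0$ and $\|\boldsymbol a\|^2\le nd^{2p}$.

Let $\boldsymbol r=\boldsymbol y-P_X\boldsymbol y$. Then $P_Z-P_X=\boldsymbol r\boldsymbol r^T/S$ and $\boldsymbol a^T\boldsymbol r=\boldsymbol a^T\boldsymbol y$. Hence

$$(\boldsymbol a^T\boldsymbol y)^2/S=\boldsymbol a^T(P_Z-P_X)\boldsymbol a$$

is a positive integer multiple of $1/d$. By (2.3), $S\le nd^{2p+1}Q$. Since $2p+1\le2^n-1$ and $n\le H$, we have $nd^{2p+1}\le H^{2^n}=c$, as required.

The last assertion follows from Lemma 2(c), because $\tilde{\boldsymbol b}$ is always one of $\boldsymbol b_{LS}$ and $\boldsymbol b^*$. ∎

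The value (2.7) is at least $(n-p)/(2n)$. It is never below Oldford's bound, and it gains about $p/(2n)$ when $p$ is large. For $p=n/2$, where the earlier bound is zero, it is about $1/4$.

## 3. Exact Fits

A2 excludes rational samples in which $h$ observations lie exactly on a plane. To see what is at stake, fix a function $m=m(n,p)\le(n-p)/2$. In the *exact fit problem* we are given a rational $X$ with $\nu=p-1$ and a rational $\boldsymbol y=X\boldsymbol\beta+\boldsymbol e$, where $\boldsymbol e$ has at most $m$ non-zero entries. We must find $\boldsymbol\beta$. When $m$ is a fixed fraction of $n$, we know of no polynomial time algorithm for this problem. The analogous decoding problem for binary linear codes is NP-hard under randomized reductions [Kudria and Luo (2026)].

Define the *length* of a rational vector $\boldsymbol x$ to be the least integer $\ell\ge0$ such that $\boldsymbol x=\boldsymbol u/q$, with $\boldsymbol u$ an integer vector, $q$ a positive integer, and $\|\boldsymbol u\|,q\le2^\ell$. Apply Lemma 1 to the numerators $\boldsymbol u_i$ and multiply the coefficients by the denominators $q_i$. Since $p+1\le n$, we obtain:

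(R) If the $\boldsymbol x_i$ with $i\in I$ have length at most $\ell$, the relations on $I$ are spanned by integer vectors with entries at most $2^{n\ell}$ in absolute value.

Part (a) of the next theorem rests on the known link between breakdown and exact fit [Rousseeuw and Leroy (1987)]. The vector $\boldsymbol z$ in part (b) is of the kind used by Volk (2026) to find points far from a rational subspace.

**Theorem 2**: Let $\boldsymbol b$ be regression equivariant and computable in polynomial time. The exact fit problem with $m$ errors is solvable in polynomial time if either of the following holds.

(a) $\boldsymbol b$ is scale equivariant, and (1.1) is finite at every rational sample with $\nu=p-1$.

(b) For some constant $\gamma$, (1.1) is at most $2^{N^\gamma}$ at every rational sample of $N$ bits with $\nu=p-1$ and $Q>0$.

**Proof**: (a) The sample $(X,t\boldsymbol e)$ arises from $(X,\boldsymbol0)$ by at most $m$ replacements. So $t\,\boldsymbol b(X,\boldsymbol e)$ is bounded in $t$, which forces $\boldsymbol b(X,\boldsymbol e)=\boldsymbol0$. Thus $\boldsymbol b(X,\boldsymbol y)=\boldsymbol\beta$.

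(b) Let $\ell$ be the greatest length of a row of $X$. Put $M=2^{n\ell}+1$ and $z_i=M^i$. By (R), any $h$ rows carry a non-zero integer relation $\boldsymbol a$ with entries at most $M-1$ in absolute value. The last non-zero term of $\sum a_iM^i$ outweighs all the others together, so $\boldsymbol a^T\boldsymbol z\ne0$. Hence $(X,\boldsymbol z)$ has $Q>0$, and its bit length $N'$ is polynomial in that of $X$.

Regression equivariance gives $\boldsymbol b(X,\boldsymbol z+t\boldsymbol y)=\boldsymbol b(X,\boldsymbol z+t\boldsymbol e)+t\boldsymbol\beta$. Therefore, for $t>0$,

$$\left\|\frac{\boldsymbol b(X,\boldsymbol z+t\boldsymbol y)-\boldsymbol b(X,\boldsymbol z)}t-\boldsymbol\beta\right\|\le\frac{2^{(N')^\gamma}}t.$$

The vector $\boldsymbol\beta$ solves $p$ independent equations from the input, so its denominators have polynomially many bits. For a sufficiently large $t$ with polynomially many bits, continued fractions recover $\boldsymbol\beta$ exactly [Schrijver (1986, Chapter 6)]. ∎

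The estimator $\boldsymbol b^*$ needs no assumption A2, and by Lemma 2(a) it has the exact fit property. We next show that it can usually be computed quickly, even after contamination chosen with full knowledge of the data.

We use the algorithm of Lenstra, Lenstra and Lovász (1982). Given linearly independent integer vectors, it finds in polynomial time a basis $\boldsymbol g_1,\boldsymbol g_2,\dots$ of the lattice they generate, whose Gram–Schmidt vectors $\boldsymbol g_k^*$ satisfy

$$\|\boldsymbol g_j\|^2\le2^{k-1}\|\boldsymbol g_k^*\|^2\qquad(j\le k). \tag{3.1}$$

Its use on random data of high precision goes back to Lagarias and Odlyzko (1985) and Frieze (1986). Gamarnik and Zadik (2018) applied it to regression with discrete coefficients.

**Theorem 3**: There is a deterministic algorithm that computes $\boldsymbol b^*$ on every rational sample in time $2^{O(n)}N^{O(1)}$ and has the following further property. Let the rows of $X$ be rational and of length at most $L$. Let $\boldsymbol y$ be a random rational vector such that, given the other responses, no value of any $y_i$ has probability greater than $2^{-n^3(L+4)}$. Let $m<(n-p)/2$. Then, with probability at least $1-2^{-n^3}$, the algorithm runs in polynomial time on every rational member of $\mathcal D_{n,m}$.

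**Proof**: By Theorem 1, $\boldsymbol b^*$ can be computed in polynomial time once we know that $Q>0$. We describe a test that certifies this.

Let $(X',\boldsymbol y')$ be the input, and let $\ell$ be the length of one of the rows of $X'$. Let $J$ index the rows of length at most $\ell$, and put

$$R=2^{n(\ell+1)},\qquad G=2^nR.$$

Let $W$ be $G+1$ times the least common denominator of the $y_i'$. Reduce the lattice of vectors $(\boldsymbol a,W\boldsymbol a^T\boldsymbol y')$, where $\boldsymbol a$ runs over the integer vectors supported on $J$. Let $k$ be the last index with $\|\boldsymbol g_k^*\|\le R$, or zero if there is none. The test is passed if

$$k+p+n-|J|<h. \tag{3.2}$$

The algorithm tries each of the at most $n$ values of $\ell$. It returns $\tilde{\boldsymbol b}$ if some test is passed, and enumerates subsets otherwise.

We first check correctness. A lattice vector whose last non-zero coefficient is that of $\boldsymbol g_j$ has norm at least $\|\boldsymbol g_j^*\|$. So all lattice vectors of norm at most $R$ lie in the span of $\boldsymbol g_1,\dots,\boldsymbol g_k$. Suppose the input has $S(I)=0$ for some $I$ of size $h$. The relations on $I\cap J$ form a space of dimension at least $h-(n-|J|)-p$, and all are orthogonal to $\boldsymbol y'$. By (R), they are spanned by integer vectors $\boldsymbol a$ of norm at most $R$. Each such $(\boldsymbol a,0)$ is in the lattice, so (3.2) fails. Passing the test therefore implies $Q>0$.

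Now let the input belong to $\mathcal D_{n,m}$, and let $C$ index the observations not replaced. Take for $\ell$ the greatest length of a row in $C$, so that $\ell\le L$ and $C\subset J$. Put $m'=|J\setminus C|$. If $k\le m'$, the left side of (3.2) is at most $p+m$. This is less than $h$, and the test is passed.

Suppose instead that $k>m'$. By (3.1), $\|\boldsymbol g_j\|\le G$ for $j\le k$. The last coordinate of $\boldsymbol g_j$ is a multiple of $G+1$, so $\boldsymbol g_j=(\boldsymbol a_j,0)$ and $\boldsymbol a_j^T\boldsymbol y'=0$. The restrictions of $\boldsymbol a_1,\dots,\boldsymbol a_{m'+1}$ to $J\setminus C$ are linearly dependent. Lemma 1 gives a non-zero dependency with integer coefficients $|t_j|\le G^{m'}$. Since the $\boldsymbol a_j$ are independent, $\boldsymbol a=\sum t_j\boldsymbol a_j$ is non-zero, and it is supported on $C$. The *original* responses therefore satisfy

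$$\boldsymbol a^T\boldsymbol y=0\quad\text{for some integer }\boldsymbol a\ne\boldsymbol0\text{ with }\max_i|a_i|\le n2^{n^2(L+2)}. \tag{3.3}$$

The event (3.3) does not involve the contamination. It allows at most $(3n)^n2^{n^3(L+2)}\le2^{n^3(L+3)}$ vectors $\boldsymbol a$. For each of them, choose $i$ with $a_i\ne0$ and condition on the other responses. This shows that $\boldsymbol a^T\boldsymbol y=0$ has probability at most $2^{-n^3(L+4)}$. So (3.3) has probability at most $2^{-n^3}$. ∎

The hypothesis holds for independent Gaussian responses of variance $\sigma^2$ recorded to at least $n^3(L+4)+\log_2(1/\sigma)$ binary places. The failure probability is small enough to absorb the factor $2^{O(n)}$ in expectation.

Finally, A2 can be dropped together with one of the equivariances. Define

$$\boldsymbol b^\dagger=\begin{cases}\boldsymbol b_{LS}&\text{if }S\le c,\\ \boldsymbol b^*&\text{otherwise,}\end{cases}\qquad\qquad\boldsymbol b^\circ=\begin{cases}\boldsymbol b_{LS}&\text{if }S\le c\min_iy_i^2,\\ \boldsymbol0&\text{otherwise.}\end{cases}$$

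**Theorem 4**: Given A1 alone:

(a) $\boldsymbol b^\dagger$ is regression and affine equivariant, is computable in polynomial time, and has $\epsilon^*=m^*/n$.

(b) $\boldsymbol b^\circ$ is scale and affine equivariant, requires one least squares fit, and has $\epsilon^*\ge(n-\nu)/n$.

Under the conditions of Lemma 2(c), each equals $\boldsymbol b_{LS}$ with probability at least $1-2^{-n}$.

**Proof**: The equivariances are immediate from the definitions.

(a) On contaminated samples with $m<m^*$, the estimate is bounded by (2.4) if $S\le c$, and by (2.6) otherwise. Lemma 2(b) gives the upper bound on $\epsilon^*$. If $S>c$, then $4^n<\log_2S\le N^{O(1)}$, so enumeration takes polynomial time. Further, $\boldsymbol b^\dagger=\boldsymbol b_{LS}$ whenever $\boldsymbol b^*=\boldsymbol b_{LS}$.

(b) If $m<n-\nu$, then $\nu+1$ original observations remain. The smallest squared response is then at most $\|\boldsymbol y\|^2$, and (2.4) bounds the estimate. In the notation of Lemma 2(c), $\boldsymbol b^\circ\ne\boldsymbol b_{LS}$ requires $\|\boldsymbol\xi\|^2>c^{1/3}$, or $|y_i|<\sigma c^{-1/3}$ for some $i$. This has probability at most $2nc^{-1/3}\le2^{-n}$. ∎

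Part (b) is elementary. It shows that, with the assumptions, equivariance and cost of Oldford's estimator, the breakdown can tend to 1 for fixed $p$. It illustrates the point of Davies and Gather (2005) that upper bounds on breakdown come from the group of transformations.

## 4. Discussion

Oldford concluded that high breakdown says little about resistance. One might have hoped that the difficulty would disappear once full equivariance and an efficient algorithm were also required. Theorem 1 shows that it does not. With $\gamma$ as in its proof, $\tilde{\boldsymbol b}$ is exactly least squares on every rational input with $N^\gamma\le2^n$. Even for $\boldsymbol b^*$, the bound (2.6) is doubly exponential in $n$.

The choice of least squares in (2.2) is not essential. The proof of parts (a) and (b) of Theorem 1 uses only that the first branch is equivariant, finite and computable in polynomial time. Any such estimator can therefore be given maximal breakdown under A1 and A2 without changing its value on any input shorter than a bound exponential in $n$.

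Our time bounds count bit operations. We make no claim about the number of arithmetic operations on real numbers. Nor is there a conflict with the hardness results of Bernholt (2006), which concern particular estimators, or of Hardt and Moitra (2013), which concern points lying exactly in a subspace.

Oldford also discussed two alternatives to the usual definition: a finite threshold in (1.1), and the exact fit property, which he credits to Donoho and Rousseeuw. The results above show that these differ from breakdown computationally as well as statistically. Finiteness of (1.1), at all samples satisfying A1 and A2, is attainable in polynomial time up to the largest possible amount of contamination. For a regression equivariant estimator, a threshold as generous as $2^{N^\gamma}$, or the exact fit property at all rational designs in general position, already requires a solution of the exact fit problem.
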